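\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\LH}{\mathsf{H}}
\newcommand{\LV}{\mathsf{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Undecidability for the cyclic Jacobi method]{Convergence of the cyclic Jacobi method on a given matrix is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Jacobi method for real symmetric matrices, in exact arithmetic and with rotation angles in $[-\frac{\pi}{4},\frac{\pi}{4}]$. We construct one matrix size $n$ and one cyclic pivot strategy for which no algorithm can decide whether the method diagonalizes a given positive definite integer matrix $A$. In particular, this strategy is not globally convergent. For the same strategy it is undecidable whether the off-norm of $A$ is ever reduced by ten percent, so the number of sweeps that such a reduction takes has no computable bound. The size $n$ is very large, and the matrices used have a multiple eigenvalue. Both results carry over to a proportion of all cyclic strategies that tends to $1$ as the size grows.
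\end{abstract}

\maketitle

\section{Introduction}

Begovi\'c Kova\v{c} and Hari \cite{BH4} proved that the Jacobi method for symmetric matrices of size $4$ converges under each of the $720$ cyclic pivot strategies. Two old questions lie behind their work. Does a cyclic Jacobi method always converge? How many sweeps does it need to make definite progress? We show that for large matrices convergence can fail, and that neither question can be answered by an algorithm when it is asked about a given matrix. This is so even if the size and the strategy are fixed in advance.

The method produces the matrices $A^{(0)}=A$ and $A^{(k+1)}=R_k^TA^{(k)}R_k$. Here $R_k=R(i,j,\phi_k)$ is the rotation in the plane of the pivot pair $(i,j)$, with $(i,j)$-element $-\sin\phi_k$, and
\begin{equation}\label{angle}
\tan 2\phi_k=\frac{2a_{ij}^{(k)}}{a_{ii}^{(k)}-a_{jj}^{(k)}},\qquad |\phi_k|\le\frac{\pi}{4}.
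\end{equation}
As usual, $\phi_k=0$ if the pivot element is zero. The choice between $\pm\frac\pi4$ when only the denominator vanishes will play no role. Progress is measured by the \emph{off-norm} $S(A)=(\sum_{i<j}a_{ij}^2)^{1/2}$, whose square decreases in each rotation by the square of the pivot element. The method \emph{converges on $A$} if $A^{(k)}$ tends to a diagonal matrix. We write $A^{[t]}$ for the iterate after $t$ sweeps.

Forsythe and Henrici \cite{FH} proved convergence for the row-cyclic and column-cyclic strategies. Larger classes of strategies were treated in \cite{Han,Naz,SS,HB,HBc}. Mascarenhas \cite{Mas} showed that the diagonal of $A^{(k)}$ converges under every strategy. For an arbitrary cyclic strategy, the off-norm is known to tend to zero if the angles are restricted further \cite{Hen,BP}, and Brodlie and Powell \cite{BP} reported a failure of the unrestricted method caused by rounding errors. For $n=4$, the theorem of \cite{BH4} gives $S(A^{[t+3]})\le\gamma S(A^{[t]})$ for $t\ge1$, with an absolute constant $\gamma<1$. Its difficult case is that of the parallel orderings \cite{BHpar}, under which a whole sweep can leave the off-norm almost unchanged.

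Our construction starts from that case. On suitably structured matrices, two parallel steps of the $4\times4$ ordering form one step of Kogbetliantz's singular value method \cite{Kog,FH}. Two angles close to $\frac\pi4$ can then add up to an exchange of two rows, and the direction of the exchange is decided by the sign of a much smaller element. We use the exchanges to transport signals and the signs to compute with them, so that the method simulates a counter machine.

Several ingredients are classical. It was seen in \cite{FH,Han} that large rotations can carry an element away from its pivot position. The description of a multiple eigenvalue by a vanishing Schur complement is used in \cite{Wil,CVD}. Simulating a machine is the standard way to prove undecidability for dynamical systems \cite{Moo,KCG}. The difficulty here is that the map cannot be designed freely: every angle is dictated by \eqref{angle}, and every pair must be a pivot exactly once in each sweep.

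Our results concern exact arithmetic and matrices with a multiple eigenvalue, and we make no attempt to keep $n$ small. They do not settle whether global convergence of a given \emph{ordering} is decidable.

Section~\ref{sec:main} states the main theorem. Section~\ref{sec:aux} constructs the ordering and describes an idealized version of the process. Section~\ref{sec:proof} shows that the Jacobi method follows the idealized process, which proves the theorem. Section~\ref{sec:appl} extends the result to almost all cyclic strategies.

\section{Cyclic pivot strategies and counter machines}\label{sec:main}

A \emph{cyclic ordering} $\cO$ of size $n$ is a list containing each pair $(i,j)$, $1\le i<j\le n$, exactly once. The cyclic pivot strategy $I_{\cO}$ repeats this list forever, and one repetition is a \emph{sweep}. The rotation defined by \eqref{angle} does not change if $i$ and $j$ are interchanged, so we may use unordered pairs from any finite index set.

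A \emph{two-counter machine} is a finite program acting on two nonnegative integers. An instruction can add one to a counter, subtract one from a positive counter, branch according to whether a counter is zero, or halt. On input $m\ge0$ the counters start at $(m,0)$. By Minsky's theorem \cite[Chapter 14]{Min}, there is such a machine whose set of halting inputs is undecidable. The complement of that set is then not recursively enumerable.

\begin{Theorem}\label{tm:main}
For every two-counter machine $\cM$ there are a size $n$, a cyclic ordering $\cO$ of size $n$, and an algorithm that computes from $m\ge0$ two symmetric positive definite integer matrices $A_m$ and $\tilde A_m$ of size $n$, such that the Jacobi method under $I_{\cO}$ has the following properties.
\begin{itemize}
\item[(i)] It converges on $A_m$ if and only if $\cM$ does not halt on $m$.
\item[(ii)] The inequality $S(\tilde A_m^{[t]})\le0.9\,S(\tilde A_m)$ holds for some $t$ if and only if $\cM$ halts on $m$.
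\end{itemize}
\end{Theorem}

The proof is given in Section~\ref{sec:proof}.

\begin{Corollary}\label{cor:main}
There are a size $n$ and a cyclic ordering of that size for which the following statements hold for symmetric positive definite integer matrices $A$.
\begin{itemize}
\item[(a)] The set of those $A$ on which the Jacobi method converges is not recursively enumerable. In particular, it is undecidable, and the method is not globally convergent.
\item[(b)] It is undecidable whether $S(A^{[t]})\le0.9\,S(A)$ for some $t$. The least such $t$, when it exists, is not bounded by any total computable function of $A$.
\end{itemize}
\end{Corollary}

\begin{proof}
Apply Theorem~\ref{tm:main} to Minsky's machine. The iterates have real algebraic elements and can be computed exactly, so a computable bound in (b) would give a decision procedure.
\end{proof}

\section{Auxiliary results}\label{sec:aux}

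\subsection{Parallel steps on $4\times4$ submatrices}

Let $G=(g_{ij})$ be a real square matrix. Let $A(G)$ be the matrix $\left[\begin{smallmatrix}0&G\\G^T&0\end{smallmatrix}\right]$ written in the orthonormal basis $(e_i,\pm e_i)/\sqrt2$, whose vectors we label $i_\pm$. Its elements are
\[
a_{i_+j_+}=-a_{i_-j_-}=\tfrac12(g_{ij}+g_{ji}),\qquad a_{i_+j_-}=\tfrac12(g_{ji}-g_{ij}).
\]
Thus $a_{i_+i_-}=0$ and $S^2(A(G))=\sum_{i\ne j}g_{ij}^2$.

For $i\neq j$, we call the two Jacobi rotations with pivots $(i_+,j_+)$, $(i_-,j_-)$ the \emph{straight half-step} $(i,j)$, and the two with pivots $(i_+,j_-)$, $(i_-,j_+)$ the \emph{crossed half-step} $(i,j)$. These are two of the three parallel steps of the $4\times4$ ordering from \cite{BHpar,BH4}. The third one has zero pivots. Write $R(\phi)=R(i,j,\phi)$.

\begin{Lemma}\label{lm:half}
If the denominators below are nonzero, the straight and the crossed half-step take $A(G)$ to $A(G')$, where, respectively,
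\begin{align}
G'&=R(\phi)^TGR(\phi),&\tan2\phi&=\frac{g_{ij}+g_{ji}}{g_{ii}-g_{jj}},\label{straight}\\
G'&=R(\psi)^TGR(-\psi),&\tan2\psi&=\frac{g_{ji}-g_{ij}}{g_{ii}+g_{jj}},\label{crossed}
\end{align}
and $|\phi|,|\psi|<\frac\pi4$. The first annihilates $g_{ij}+g_{ji}$ and preserves $g_{ji}-g_{ij}$ and $g_{ii}+g_{jj}$. The second annihilates $g_{ji}-g_{ij}$ and preserves $g_{ij}+g_{ji}$.
\end{Lemma}

\begin{proof}
By \eqref{angle}, both rotations of a half-step have the stated angle. Adding and subtracting the rotated basis vectors gives the formulas for $G'$. The last assertions are identities for $2\times2$ matrices.
\end{proof}

The \emph{step} $(i,j)$ is the straight half-step followed at once by the crossed one. It annihilates $g_{ij}$ and $g_{ji}$, by rotating the rows through $\alpha=\phi+\psi$ and the columns through $\beta=\phi-\psi$.

\begin{Lemma}\label{lm:small}
Let $g_{ii},g_{jj}$ be bounded, let $|g_{jj}|$ and $|g_{jj}\pm g_{ii}|$ be at least $\frac12$, and let $g_{ij},g_{ji}$ be sufficiently small. Then the step $(i,j)$ changes the diagonal by $O(g_{ij}^2+g_{ji}^2)$, and
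\[
\alpha=O(|g_{ij}|+|g_{ii}g_{ji}|),\qquad\beta=O(|g_{ji}|+|g_{ii}g_{ij}|).
\]
\end{Lemma}

\begin{proof}
Lemma~\ref{lm:half} gives $\alpha,\beta=O(|g_{ij}|+|g_{ji}|)$, and the first claim follows. The determinant of the $2\times2$ submatrix is preserved, so $g'_{ii}=O(|g_{ii}|+|g_{ij}g_{ji}|)$. The $(j,i)$-element of $GR(\beta)=R(\alpha)G'$ reads $g_{ji}\cos\beta+g_{jj}\sin\beta=g'_{ii}\sin\alpha$. This bounds $\beta$, and transposition bounds $\alpha$.
\end{proof}

From now on we work with $G$. We shall build a list that contains each straight and each crossed half-step exactly once. Appending the pairs $(i_+,i_-)$, which do nothing, turns it into a cyclic ordering.

The basic mechanism is visible in the submatrix $\left[\begin{smallmatrix}0&\tau\\0&\chi\end{smallmatrix}\right]$ with $0<|\chi|\ll|\tau|$. Here $\phi=\psi\approx-\frac\pi4\sgn(\tau\chi)$. The step nearly exchanges the two rows and leaves the columns in place. Between its two half-steps, the sign of $\tau\chi$ can be read off.

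\subsection{Gates, tracks and cuts}

Let $r$ be a large integer and $X=Y=\mathbb Z_2^r$. The indices of $G$ are the points of the \emph{hub} $X\times Y$, finitely many \emph{satellites} $v$, and one more index $w$. The satellites and $w$ are the \emph{outer} indices. We denote the hub submatrix of $G$ by $B=(b_{hh'})$, and define vectors indexed by the hub by
\[
s_v(h)=g_{hv},\qquad t_v(h)=g_{vh},\qquad c=s_w,\qquad f=t_w.
\]
Distances in the hub are Hamming distances. The sets $X\times\{y\}$ and $\{x\}\times Y$ are called plane $y$ and plane $x$. Let $e_l$, with $l$ taken modulo $r$, be the unit vectors of $\mathbb Z_2^r$. Put $\pi_0=0$ and $\pi_{l+1}=\pi_l+e_l$. The distance between $\pi_l$ and $\pi_{l'}$ is the distance from $l-l'$ to $2r\mathbb Z$.

The \emph{horizontal layer} $\LH_l$ consists of the pairs $\{(x,y),(x+e_l,y)\}$, and the \emph{vertical layer} $\LV_l$ of the pairs $\{(x,y),(x,y+e_l)\}$. These pairs are \emph{gates}. One index of each gate is designated its \emph{target}. \emph{Round} $l$ consists of $\LH_l$, a \emph{pause}, $\LV_l$, and another pause. A sweep consists of $r$ rounds, starting with round $0$. The gates of a layer are executed one after another. Each consists of its straight half-step, possibly some inserted steps, and its crossed half-step.

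We intend horizontal gates to exchange rows and vertical gates to exchange columns. The \emph{row track} $z=(\xi,y)$ is the moving position that is at $(\xi+\pi_l,y)$ between $\LH_{l-1}$ and $\LH_l$. In $\LH_l$ it shares a gate with $z+e_l:=(\xi+e_l,y)$. \emph{Column tracks} move in the same way in the planes $x$. A track visits $2r$ distinct indices and returns after two sweeps, which we call a \emph{period}. After one sweep it has changed places with its \emph{twin}, whose label differs by $(1,\dots,1)$. Whatever we arrange for a track therefore happens to its twin $r$ rounds later, and we describe only one of the two.

Each execution of a gate will be assigned a \emph{sign} $\sigma=\pm1$, which determines \emph{ideal angles} $\phi^*,\psi^*$ as follows. Let $U$ and $W$ be the products of all earlier row and column rotations of gates, taken with their ideal angles. Between gates they are signed permutation matrices. They send the $h$-th unit vector to $u_h$, respectively $u'_h$, times the unit vector of the track that is at $h$, where $u_h,u'_h=\pm1$. For a gate $\{i,j\}$ with target $j$ put
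\begin{equation}\label{ideal}
\phi^*=\psi^*=-\sigma u_iu_j\tfrac\pi4\ \ \text{(horizontal)},\qquad
\phi^*=-\psi^*=-\sigma u'_iu'_j\tfrac\pi4\ \ \text{(vertical)}.
\end{equation}
The coordinates of $Us_v$ and $Wt_v$ are the \emph{values} of the outer index $v$ on the row and column tracks. A half-step of a gate changes the values only by a rotation through the difference between its actual and its ideal angle.

A step $(h,v)$ made in a pause, with $h$ in the hub and $v$ outer, is a \emph{cut} of $v$. It annihilates the values of $v$ on the row track and the column track at $h$. A step $(i,v)$ inserted in a gate $\{i,j\}$ with target $j$ is a \emph{mid-cut}. By \eqref{ideal}, annihilating $s_v(i)$ and $t_v(i)$ at that moment acts as
\begin{equation}\label{mid}
(\rho,\rho')\longmapsto\tfrac12(\rho+\sigma\rho',\ \sigma\rho+\rho')
\end{equation}
on the values on the two tracks being exchanged. On the other two tracks of the gate it acts as an orthogonal projection. We call the latter \emph{transverse} tracks of $v$.

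The \emph{ideal process} is the process in which values change only through these annihilations. Transverse tracks will have the value zero in it.

\subsection{Satellites}

Each satellite has a \emph{centre} $j=(x,y)$ in the hub and one or two \emph{lines}, which deliver a value to the centre. A \emph{row line of exponent $\kappa$} consists of the following.
\begin{itemize}
\item A \emph{working} row track $z$ that passes through $j$.
\item A \emph{tap}, which is a mid-cut at the gate passed by $z$ in some layer $\LH_a$. The track $z+e_a$ is the \emph{reservoir}.
\item $\kappa-1$ \emph{drains}, which are mid-cuts at the gates passed by the reservoir in some layers $\LH_b$. The tracks $z+e_a+e_b$ are the \emph{waste} tracks.
\end{itemize}
Column lines are defined in the same way. The working and waste tracks will be cut in every period, and the reservoir never. By \eqref{mid}, the tap gives the working track $\sigma/2$ times the value of the reservoir, and the reservoir is multiplied by $2^{-\kappa}$ in each period. A reservoir is always called \emph{live}. A working or waste track is live from its tap or drain until its next cut. No other track is live for this satellite.

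There are three kinds of satellites. Let $\{i,j\}$ be a gate of $\LH_l$ with target $j=(x,y)$. It gets one \emph{driver} and one or three \emph{selectors}, which supply the elements $\tau$ and $\chi$ above. All of them have centre $j$, and their working column track is the one that is at $j$ during $\LH_l$. All of them are cut at $i$ and at $j$ directly after this layer.

\smallskip
\emph{Driver.} Its working row track $(\xi,y)$ is the one that moves from $i$ to $j$ in the gate. Both lines have exponent $3$, and the two taps lie in $\LH_a$ and $\LV_a$ for the same $a$. In addition, the row track $(\xi,y+e_a)$ is cut directly after $\LV_a$.

\smallskip
\emph{Selector.} Its working row track is the one that moves from $j$ to $i$. The row line has exponent $3$ and the column line has exponent $4$.

\smallskip
For a vertical gate we interchange rows and columns, and let $\LV_l,\LH_{l+1}$ play the roles of $\LH_l,\LV_l$ for all $l$.

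\smallskip
\emph{Guard.} Each pair $\{i,j\}$ of hub indices that is not a gate gets a guard $v$, whose task is to keep the angles of this pair small. Its centre is $j$. It has only a row line, of exponent $2$, whose working track is at $j$ in the pause after $\LH_0$. At the end of that pause we execute the \emph{block}
\begin{equation}\label{block}
\text{straight half-step }(j,v),\quad\text{step }(i,j),\quad\text{crossed half-step }(j,v),\quad\text{step }(i,v).
\end{equation}
The blocks of different guards follow one another. In the ideal process a block counts as cuts of $v$ at $j$ and $i$. The guard is also cut at $i+(e_0,0)$ in the pause before $\LH_0$. This clears the row track that is about to arrive at $i$.

\subsection{The machine}\label{sec:machine}

Consider a sequence $\Gamma_1,\dots,\Gamma_M$ of devices that are evaluated in this order again and again. Each produces a sign from the latest signs of other devices. The first two are \emph{counters}. A counter stores a number $Q\in\frac12+\mathbb Z$, adds to it the sign of a specified device, and outputs $\sgn Q$. Each of the others outputs the sign of a sum of one or three terms, a term being $\pm1$ or $\pm$ the sign of another device. No device reads $\Gamma_M$.

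Devices of the second type include copying, negation, conjunction and disjunction, so they realize any finite automaton. To simulate $\cM$, represent a counter value $q$ by $Q=2q-\frac12$, and spend two passes on each instruction. The inputs $(+,+)$, $(-,-)$ and $(+,-)$ increase, decrease and preserve $q$, and afterwards $\sgn Q$ tells whether $q>0$. We may thus fix $\Gamma_1,\dots,\Gamma_M$, depending only on $\cM$, so that $\Gamma_M$ starts with the output $-1$ and changes to $+1$, permanently, when $\cM$ has halted. The input $m$ enters only through the initial value of one $Q$.

Fix a row track $z_*$ in a plane $y_0$. Identify $\Gamma_p$ with the gate that $z_*$ passes in $\LH_{20p}$, and let its target be the index that $z_*$ leaves. Then $z_*$ is the working row track of its selectors. Each selector $v$ has a weight $\omega_v=\pm1$ and an \emph{input} $I_v$.
\begin{itemize}
\item A constant term gets a selector with $I_v=1$.
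\item A term that reads $\Gamma_{p'}$ gets a selector whose row tap is at $\Gamma_{p'}$. Its input is the sign of $\Gamma_{p'}$ at that tap.
\item A counter that reads $\Gamma_{p'}$ gets one selector with two row taps, at $\Gamma_{p'}$ and in $\LH_{20p'+10}$. Each tap has its own reservoir with two drains. The input is the updated $Q$.
\end{itemize}
Put
\[
z_0=z_*+e_{20M},\qquad z_1=z_0+e_{20M+20},\qquad z_2=z_0+e_{20M+40}.
\]
The \emph{switch} $\Gamma_{M+1}$ is the gate that $z_0$ passes in $\LH_{20M+20}$, with the index that $z_0$ leaves as target. It has one selector, whose row tap is at $\Gamma_M$ and whose input is the sign of $\Gamma_M$. Its weight is $+1$ for part (i) of Theorem~\ref{tm:main} and $-1$ for part (ii). We refer to these as cases (i) and (ii). Weights affect only the initial matrix, not the ordering.

Every other gate has an arbitrary target and one selector, with $\omega_v=I_v=1$. The sign of any gate is defined by
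\begin{equation}\label{sign}
\sigma=\sgn\sum\omega_vI_v,
\end{equation}
with the sum over its selectors. So $z_*$ and its twin run two independent copies of the simulation, and all gates other than $\Gamma_1,\dots,\Gamma_{M+1}$ have sign $+1$.

The tracks $z_0,z_1,z_2$ and their twins are the six \emph{passenger tracks}. They will carry the vector $c$, on which convergence depends. We count them as the reservoirs of $w$, and they are its only live tracks. The index $w$ has four mid-cuts, at the gates that $z_0$ shares with $z_1$ and $z_2$ in one period. No passenger track passes through a counter.

\subsection{Completing the ordering}

Let $l$ be the round of the gate or block served by a satellite. Each tap that was not fixed in Subsection~\ref{sec:machine} is placed at most $r/4$ rounds before $l$. We choose these free taps and the drains so that:
\begin{itemize}
\item[(C1)] the rounds of the taps and drains of a line, and the round $l$, are mutually at distance at least $10$ modulo $r$;
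\item[(C2)] no free tap is at $\Gamma_1,\dots,\Gamma_{M+1}$, and no reservoir of a satellite is a passenger track;
\item[(C3)] for a guard, neither row track of the gate of $\LH_0$ containing $i$ is a reservoir or a waste track;
\item[(C4)] the cuts and mid-cuts prescribed for a satellite use distinct hub indices.
\end{itemize}
When the rounds are chosen one at a time, these conditions exclude a number of values that is bounded independently of $r$. Hence they can be met for large $r$.

Relative to the centre, a working track is at $\pi_{l'}+\pi_{l''}$, where $l'\in\{l,l+1\}$ is fixed and $l''$ runs with time. For a reservoir add $e_a$, and for a waste track add $e_a+e_b$. So (C1) has the following consequences.
\begin{itemize}
\item[(F1)] A reservoir never visits the centre, and is adjacent to it only while its working track is at the centre. A waste track stays at distance at least $2$ from the centre.
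\item[(F2)] The gates of taps and drains are at distance at least $5$ from the centre.
\end{itemize}

It remains to place the steps $(h,v)$ not prescribed so far, and the steps between outer indices.

\begin{Lemma}\label{lm:complete}
For large $r$, the remaining cuts of each outer index $v$ can be placed so that:
\begin{itemize}
\item[(a)] none of them meets a reservoir or a live working track;
\item[(b)] every track other than a reservoir is cut in every period;
\item[(c)] there is a pause $T_v$, not adjacent to $\LH_0$, in which all transverse tracks are cut in every sweep. If $v$ is a satellite, all passenger tracks are also cut in $T_v$, and no working column track is live in $T_v$.
\end{itemize}
\end{Lemma}

\begin{proof}
In this proof, ``bounded'' means bounded independently of $r$. Call reservoirs and live working tracks protected, and call the tracks to be cut in (c) marked. Apart from $z_*$ and its twin, which are not marked, the working tracks of $v$ are live only within a stretch of $r/4+2$ rounds of each sweep. Outside this stretch no marked track is protected, by (C2) and (F2). A track visits a given index in a bounded number of pauses per sweep, and a row track can meet a column track only where their planes cross. So we can choose $T_v$ outside the stretch, and not adjacent to $\LH_0$, such that no marked track is then at an \emph{exceptional} index. By this we mean an index that has a prescribed operation or holds a protected track in $T_v$. We cut all other indices in $T_v$.

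A pair of twins is cut by this unless both twins are at exceptional indices. The number of missed pairs is bounded. Pairs of reservoirs need no cut, and the working tracks have prescribed cuts. For each other missed pair, choose a pause and an index $h$ that the pair then occupies, subject to three conditions: $h$ holds no protected track in that pause, $h$ holds no marked track in $T_v$, and neither $h$ nor its antipodes in its two planes are exceptional. Only boundedly many choices are excluded. Move the cut at $h$ to this pause and declare $h$ exceptional. No new pair is missed, because the antipodes of $h$ are still cut in $T_v$.

Finally, cut each index that is still unused in a pause in which it holds no protected track.
\end{proof}

Fix such an $r$. For each satellite $v$, put the step $(v,w)$ in $T_v$, immediately before the six cuts of the passenger tracks. Put the steps between satellites at the end of the sweep. Every half-step now occurs exactly once, and the ordering $\cO$ is complete. It depends only on $\cM$.

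\subsection{The ideal process}\label{sec:idealproc}

Assign distinct positive integers $d_v$ to the outer indices. From now on $k\ge0$ numbers the sweeps. Put
\[
\varepsilon=2^{-L}(m+1)^{-20},\qquad\lambda=\varepsilon\,2^{-k/2},
\]
where $L$ is a large integer. Constants in $O(\cdot)$ and $\asymp$ may depend on $\cO$, but not on $m$, $k$ or $L$. The symbol $o(\cdot)$ refers to $L\to\infty$, uniformly in $m$ and $k$. The counters satisfy $|Q|=O(m+k+1)=O(\lambda^{-0.05})$.

We start each reservoir of exponent $\kappa$ at a rational multiple of $\varepsilon^\kappa$. A working track that is live at the start gets the value that its taps would have given it, using the initial signs of the devices. All other values start at zero.

For a counter, let the two reservoirs have the values $\rho$ and $Q\rho/2$ just before their taps. The first tap gives the working track $\sigma\rho/2$. After the second, the working track and the second reservoir both have the value $(Q+\sigma)\rho/4$. One period later, the reservoirs have the values $\rho'=\rho/8$ and $(Q+\sigma)\rho'/2$. So this line stores and delivers $Q$ as required.

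We can therefore choose the rational multiples so that the following holds at every gate in sweep $k$.
\begin{equation}\label{products}
\parbox{0.86\textwidth}{The product of the two working values, divided by $d_v$, is positive and $\asymp\lambda^6$ for the driver, and equals $\omega_vI_v\,\varepsilon^72^{-7\lfloor k/2\rfloor}$ for a selector.}
\end{equation}
Apart from the second reservoirs of the counters, a reservoir of exponent $\kappa$ has a value of modulus $\asymp\lambda^\kappa$.

We turn to $c$. At the start of a sweep, let $u$ be its value on $z_1$, and let $b$ be its common value on $z_0$ and $z_2$. Let $\sigma$ be the sign of the gate that $z_0$ and $z_1$ share in this sweep. That gate is the switch in every second sweep, and has sign $+1$ in the others. By \eqref{mid}, the sweep acts as
\begin{equation}\label{pass}
u'=\tfrac12(u+\sigma b),\qquad b'=\tfrac14(\sigma u+3b).
\end{equation}
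For both triples of passenger tracks we start with $(\sigma u,b)=(-\varepsilon/2,\varepsilon)$ in case (i), and with $u=b=\varepsilon$ in case (ii).

In case (i), let $k_*\le\infty$ be the first sweep in which the switch has sign $+1$. It is finite exactly when $\cM$ halts. In case (ii), put $k_*=0$, and follow the process only until $w$ is about to be mid-cut at the switch with sign $-1$. Put
\[
\mu=\frac{1+\sqrt{17}}8,\qquad\delta=\varepsilon\mu^{\min(k,k_*)},\qquad\nu=\varepsilon\,2^{-\min(k,k_*)/2}.
\]
Since $\frac12<\mu<2^{-1/2}$, we have $\lambda^2\le\delta\le\nu$ and $\lambda\le\nu\le\varepsilon$.

\begin{Lemma}\label{lm:pass}
In the ideal process $\|c\|\asymp\delta$. A perturbation of the passenger values, measured relative to $\delta$, grows by at most a constant factor.
\end{Lemma}

\begin{proof}
In case (i) the signs in \eqref{pass} alternate until the switch changes. During that time $(\sigma u,b)$ is multiplied in each sweep by
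$\left[\begin{smallmatrix}-1/2&-1/2\\1/4&3/4\end{smallmatrix}\right]$,
which has the eigenvalues $(1\pm\sqrt{17})/8$. This matrix preserves the cone $-\frac12b\le\sigma u\le-\frac38b$, and the cone contains no eigenvector of the smaller eigenvalue. Hence $b\asymp\delta$ and $|u|\le b/2$.

Afterwards, and throughout case (ii), all signs are $+1$. The mid-cuts are then orthogonal projections that preserve the sum $u+2b$ of the three values, and this sum is $\asymp\delta$. The claim on perturbations follows from the same two descriptions.
\end{proof}

\section{Proof of Theorem~\ref{tm:main}}\label{sec:proof}

In the initial matrix $G$, the vectors $s_v,t_v,c$ have their ideal values, $f=0$, and the outer submatrix $D$ is $\operatorname{diag}(d_v)$. The hub submatrix is defined by
\begin{equation}\label{schur}
B=\sum_{v,v'\text{ outer}}(D^{-1})_{vv'}\,s_vt_{v'}^T.
\end{equation}
This says that $G$ and $D$ have the same rank. Rotations preserve rank, so \eqref{schur} remains true for the current $B$, $D$, $s_v$, $t_v$ as long as $D$ is invertible.

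Below, $v$ and $v'$ denote satellites. Put
\[
\eta=\lambda^{0.9},\qquad\theta=\lambda\nu^{-0.1}.
\]
Then $\lambda=o(\theta)$, $\theta\le\eta\le\nu^{0.9}$ and $\nu\theta=o(\lambda)$. Let $a_v$ and $a'_v$ be the scales of the row and the column line of $v$. The scale is $\lambda^\kappa$ for a line of exponent $\kappa$, except that it is $\lambda^{2.95}$ for the row line of a counter's selector. Thus $a_va'_v=\lambda^6$ for drivers and $a_va'_v\le\lambda^{6.95}$ for selectors.

\begin{Proposition}\label{pr:track}
If $L$ is large enough, independently of $m$, the following bounds hold after every step and every separately listed half-step. In case \textup{(ii)} they are asserted for as long as the process is followed.
\begin{itemize}
\item[(H1)] The angles of a gate differ from the ideal ones by at most $\theta$, or by at most $\eta$ if the gate is a counter. The angles $\phi,\psi$ of the step $(i,j)$ in a block are at most $\lambda^{1.75}$ in modulus.
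\item[(H2)] $\|s_v\|,\|t_v\|\le\lambda^{1.9}$, $\|c\|\le1$, $|g_{vw}|+|g_{wv}|\le a_v$, and $|g_{vv'}|\le\lambda^{3.7}$ for $v\ne v'$. The diagonal of $D$ is within $\frac14$ of its initial value.
\item[(H3)] $\|f\|\le\lambda^{3.7}$, and $\|f\|\le\lambda^6$ outside the blocks.
\end{itemize}
Moreover, no denominator in \eqref{straight} or \eqref{crossed} vanishes, and the values of $c$ differ from the ideal ones by $o(\delta)$.
\end{Proposition}

\begin{proof}
The bounds hold initially. We assume them up to some operation, and show that they hold after it with an additional factor $o(1)$.

We repeatedly use a consequence of Lemma~\ref{lm:complete}, which we call the \emph{reset property}. Suppose that a vector undergoes the ideal operations together with additive errors. Then its value on a track that is not live is bounded by the errors made on that track since its last cut. For a transverse track, one takes instead the errors on all transverse tracks since the last $T_v$. In both cases only the last period matters. In particular, the reservoirs obey their ideal recursion up to a constant times the errors of the last few sweeps.

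\smallskip
\emph{1. Steps with an outer index.}
By \eqref{schur}, (H2) and (H3), we have $B=O(\lambda^{3.7})$. We apply Lemma~\ref{lm:small} and write out the rotated rows and columns. Besides annihilating its two pivots, a step with an outer index has the following effects.
\begin{itemize}
\item[(a)] A step $(h,v)$ changes $g_{vw}$ by $O(|c(h)s_v(h)|)$ and $f(h)$ by $O(|g_{wv}t_v(h)|)$.
\item[(b)] A step $(h,w)$ has the angles $\alpha=O(|c(h)|+\lambda^7)$ and $\beta=O(\lambda^{3.7})$. It changes $s_v(h)$ by $O(\alpha^2|s_v(h)|+|\alpha g_{wv}|)$, $g_{wv}$ by $O(|\alpha s_v(h)|+|\alpha g_{wv}|)$, and the rest of $f$ by $O(|\alpha|\,\|B\|+|\alpha|\,\|f\|)$.
\item[(c)] A step $(v,w)$ adds a multiple of $c$ to $s_v$ and a multiple of $t_v$ to $f$. Both factors are $O(|g_{vw}|+|g_{wv}|)$.
\end{itemize}
All other changes, including those made by the steps $(v,v')$, are
\begin{equation}\label{rest}
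O(\lambda^{5.6})\ \text{in }s_v,t_v,g_{vw},g_{wv},\qquad O(\lambda^{3.8})\ \text{in }c,g_{vv'},\qquad O(\lambda^{7.5})\ \text{in }f.
\end{equation}
The half-steps $(j,v)$ of a block have the side effects (a) and \eqref{rest}, with $|s_v(j)|+|t_v(j)|$ in place of $|s_v(h)|$ and of $|t_v(h)|$. Since $g_{vv'}$ is annihilated in every sweep, it is $O(\lambda^{3.8})$.

\smallskip
\emph{2. The vector $c$.}
Passenger tracks avoid the counters. So the errors in $c$ per sweep are $O(\theta\|c\|+\lambda^{3.8})$, plus $O(\eta)$ times its part off the passenger tracks. We have $\lambda^{3.8}\le\theta\delta$ and $\sum_k\theta=o(1)$. The reset property and Lemma~\ref{lm:pass} show, by induction on the sweeps, that $c$ is within $o(\delta)$ of its ideal values, and that it is $O(\theta\delta)$ off the passenger tracks.

It follows that $c(h)=O(\theta)$ at every step $(h,w)$. This is clear for cuts. For mid-cuts up to sweep $k_*+1$ it holds because $\delta=O(\lambda)$. Later the pivots are $O(|u-b|+\theta\delta)$, and \eqref{pass} gives $u'-b'=\frac14(u-b)+O(\theta\delta)$, so $u-b=O(\theta)$.

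Thus all pivots with an outer index are $O(\theta)$. By Lemma~\ref{lm:small}, the diagonal of $D$ changes by $o(1)$ in total.

\smallskip
\emph{3. The satellites.}
Consider first a block \eqref{block}. Its first half-step annihilates $s_v(j)+t_v(j)$. The crossed half-step preserves this sum and annihilates the difference. By (H1), the block therefore ends with $s_v(i)=t_v(i)=0$ and
\begin{equation}\label{afterblock}
|s_v(j)|+|t_v(j)|=O\bigl(\lambda^{3.5}(|s_v(j)|+|t_v(j)|)+\lambda^{1.75}(|s_v(i)|+|t_v(i)|)+\lambda^{5.6}\bigr),
\end{equation}
where the right side is taken before the block. By (H2) this is $O(\lambda^{3.65})$. So the block acts as two cuts up to that error, and a guard has $t_v=O(\lambda^{3.65})$ outside its own block.

The multiple of $c$ in (c) is removed at once from the passenger tracks, which leaves an error $O(a_v\theta\delta)$. The other errors in $s_v$ are $O(\eta\|s_v\|+\theta a_v)$ per sweep. For a driver or a selector, the errors in $t_v$ are $O(\eta\|t_v\|+\lambda^{5.6})$. Since $\sum_k\eta=o(1)$, induction and the reset property give the following for every line.
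\begin{equation}\label{coarse}
\parbox{0.86\textwidth}{The vector is $O(1)$ times the scale of the line, and $O(\eta)$ times this scale off the live tracks. The working value delivered to the centre is $1+o(1)$ times the ideal one.}
\end{equation}
For a counter this needs one more estimate. Let $\rho$ and $\rho^*$ be the two reservoir values, normalized so that their ideal values are $1$ and $Q$. In one period $\rho$ changes by $O(\lambda^{0.85})$, and $\rho^*$ changes by $\sigma\rho+O(\lambda^{0.85})$. Hence $\rho^*-Q\rho$ changes by $O(\lambda^{0.8})$, and it stays $o(1)$. As $|Q|\ge\frac12$, we get $\rho^*=(1+o(1))Q$.

The elements $g_{vw}$ and $g_{wv}$ are annihilated in every sweep, so (a), (b) and \eqref{rest} now give
\begin{equation}\label{gvw}
g_{vw}=O(\nu a_v),\qquad g_{wv}=O(\theta a_v).
\end{equation}
In particular, a step $(h,w)$ changes $s_v$ by only $O(\theta^2a_v+\lambda^{5.6})$.

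\smallskip
\emph{4. The blocks.}
Let $v$ be a guard, and let $\gamma\le\lambda^{1.75}$ bound the angles of the hub steps in the earlier blocks of the same pause. The row track at $i$ was cut just before $\LH_0$. In $\LH_0$ it shared a gate with a track that is not live, by (C3) and because $\{i,j\}$ is not a gate. The step $(v,w)$ does not occur in this interval. Hence, before the block,
\[
s_v(i)=O\bigl((\eta^2+\gamma)\lambda^2\bigr).
\]
Now \eqref{afterblock} and the reset property improve the bound on $t_v$ outside the block, first to $O(\lambda^{5.4})$ and then to
\begin{equation}\label{guardt}
t_v=O(\lambda^{5.5}).
\end{equation}

Expand $D^{-1}$ about its diagonal. Its $(v,v')$-element differs from that of the inverse of the diagonal by $O(\lambda^{3.7})$. Its $(w,v)$-element is $O(|g_{wv}|+\lambda^{5.7})$, and its $(v,w)$-element is $O(\lambda^2)$. By \eqref{schur}, \eqref{gvw} and \eqref{guardt}, outside the blocks we have
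\begin{equation}\label{B}
b_{hh'}=\sum_{v\text{ driver or selector}}\frac{s_v(h)t_v(h')}{g_{vv}}+O(|c(h)f(h')|)+o(\lambda^7).
\end{equation}
In particular, $B=O(\lambda^6)$ there.

At the start of a block, $|s_v(j)|\asymp\lambda^2$. The first half-step makes $b_{jj}=-(1+o(1))s_v(j)^2/(4d_v)$, which has modulus $\asymp\lambda^4$. It leaves $b_{ii}=O(\lambda^6)$ and $b_{ij},b_{ji}=O((\eta^2+\gamma)\lambda^4)$. So both angles of the step $(i,j)$ are $O(\eta^2+\gamma)$. The number of blocks in the pause is fixed. By induction on the blocks, all these angles are $O(\lambda^{1.8})$, which improves their bound in (H1).

We also need the effect of a block on $f$. A rotation of the columns $h,v$ through $\beta$ adds $g_{wv}\sin\beta$ to $f(h)$ and $g_{vv}\sin\beta$ to $t_v(h)$. These terms cancel in $f-(g_{wv}/g_{vv})t_v$. By \eqref{rest} and \eqref{gvw}, this vector changes by $O(\lambda^{7.5})$ in each of the three operations with $v$. It has size $O(\lambda^6)$, and the step $(i,j)$ rotates it through $O(\lambda^{1.75})$. Hence $f=O(\lambda^{4.9})$ within the block, and the whole block changes $f$ by $O(\lambda^{7.5})$.

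\smallskip
\emph{5. The vector $f$.}
Let $F$ be the set of column tracks that never visit plane $y_0$. We claim that, outside the blocks,
\begin{equation}\label{f}
\|f\|=O(\nu^{0.9}\lambda^6),\qquad f=O(\theta\lambda^6)\ \text{off }F.
\end{equation}
The changes in (a), (b), \eqref{rest} and the blocks are $O(\theta\lambda^6)$. The same holds for (c) when $v$ is a guard. Consider (c) for a driver or a selector.

Suppose first that its centre is outside plane $y_0$. At each cut or mid-cut of $v$, one of $c$ and $s_v$ is not live on the tracks involved. So $g_{vw}=O(\eta a_v)$. The live row tracks of $v$ avoid the counters, which lie in plane $y_0$, and therefore $\eta$ can be replaced by $\theta$ here. The change in $f$ is $O(\theta\lambda^6)$.

Suppose next that the centre is in plane $y_0$. In $T_v$ the live column tracks are reservoirs and waste tracks. They belong to $F$ by (F1), and the change of $f$ on them is $O(\nu^{0.9}\lambda^6)$. On the other tracks the change is $O(\eta\lambda^{6.95})=O(\theta\lambda^6)$ for a selector. For a driver, a live column track can pass through a counter only at the driver's own gate, and both indices of that gate are then cut. So in $T_v$ we have $t_v=O(\theta\lambda^3)$ off the live tracks, and the change there is again $O(\theta\lambda^6)$.

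Tracks in $F$ pass neither through counters nor through mid-cuts of $w$. So gates transfer only $O(\theta\lambda^6)$ from $F$ to its complement. No column track is live for $w$, and the reset property gives \eqref{f}. This improves (H3).

Let $h,h'$ belong to the gate about to be executed, or being executed. If the gate meets plane $y_0$, its column tracks are not in $F$. If it does not, then $c(h)=O(\theta\delta)$. In both cases $c(h)f(h')=O(\nu\theta\lambda^6)=o(\lambda^7)$, and this term can be dropped from \eqref{B}.

\smallskip
\emph{6. Contributions of the drivers.}
We claim that, just before a gate containing $h$, every driver satisfies
\begin{equation}\label{diag}
s_v(h)t_v(h)=o(\lambda^7).
\end{equation}
By symmetry, let $v$ be the driver of a gate of $\LH_l$, with centre $(x,y)$, working row track $z=(\xi,y)$, and taps in round $a$.

Call a track that is not live \emph{touched} if, since its last cut, it has shared a gate with a live track of the same kind. An untouched track has value $o(\lambda^4)$. Indeed, the errors that it receives are
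\[
O\bigl((\eta^2+\lambda^{1.75}+\theta\delta)\lambda^3+\lambda^{5.6}\bigr),
\]
and transverse tracks are never touched, by (F2). If neither track at $h$ is live, the product in \eqref{diag} is $O(\eta^2\lambda^6)$. So \eqref{diag} can fail only if one track at $h$ is live and the other is live or touched. Then $h$ is within distance $1$ of the centre, and (F1) leaves the following possibilities.

Suppose that the row track at $h$ is live. It is either $z$ at $(x+e_l,y)$ or the reservoir at $(x+e_a,y)$, because $z$ is cut as soon as it reaches the centre. The column track at $h$ lies outside plane $x$ and visits plane $y$. So it can have been touched only by the working column track, in a horizontal layer with direction $e_l$ or $e_a$ respectively. In the first case it was cut directly after that layer. The second case is impossible, since the working column track is live only from $\LV_a$ to $\LH_l$.

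Suppose that the column track at $h$ is live and $h$ is the centre. Then the layer is $\LH_l$, and the row track at $h$ is $z+e_l$. It is touched only by $z$ in the driver's own gate, and is cut directly afterwards.

Suppose finally that the column track at $h=(x,y')$ is live and $y'\ne y$. The row track at $h$ lies outside plane $y$ and visits plane $x$, so it can have been touched only by $z$. It is then $(\xi,y')$, and $z$ is at the centre, so the time is between $\LH_l$ and $\LH_{l+1}$. The live column track must be the reservoir, and $y'=y+e_a$. But $(\xi,y+e_a)$ is touched only in $\LV_a$, and is cut directly afterwards. This proves \eqref{diag}.

A live row track and a live column track of $v$ can enter the same gate only if that gate contains the centre. By (F1), it is then the driver's own gate. At all other gates the driver contributes $O(\eta\lambda^6)$ to the off-diagonal elements.

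\smallskip
\emph{7. The gates.}
A selector contributes $O(\lambda^{6.95})$ to every element of $B$. At the start of a gate, its contribution to a diagonal element of that gate is $O(\eta\lambda^{6.95})=o(\lambda^7)$, unless both its working tracks are live at its centre. That happens only at its own gate.

Consider a horizontal gate $\{i,j\}$ with target $j$ and sign $\sigma$. From \eqref{B}, parts 5 and 6, \eqref{coarse}, \eqref{products} and \eqref{sign} we obtain
\begin{gather*}
|b_{ij}|\asymp\lambda^6,\qquad b_{ji}=o(\lambda^6),\qquad b_{ii}=o(\lambda^7),\\
|b_{jj}|\asymp\lambda^7\Bigl|\sum\omega_vI_v\Bigr|,\qquad\sgn(b_{ij}b_{jj})=\sigma u_iu_j.
\end{gather*}
The sum has modulus at least $\frac12$. It is $O(1)$, or $O(\lambda^{-0.05})$ for a counter. By \eqref{straight}, $\cot2\phi=-(1+o(1))b_{jj}/b_{ij}$.

The straight half-step preserves $b_{ji}-b_{ij}$ and $b_{ii}+b_{jj}$. The mid-cuts change them by $o(\lambda^7)$, as we see from \eqref{B}. Indeed, a driver or selector that has a mid-cut in this gate contributes $o(\lambda^7)$ both before and after it. By (F2), its transverse tracks are not live, and for a driver they are untouched. The contributions of the others change by $O(\theta^2\lambda^6+\lambda^8)$. So \eqref{crossed} gives $\cot2\psi=-(1+o(1))b_{jj}/b_{ij}$, with $b_{jj},b_{ij}$ taken at the start of the gate.

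Both angles therefore differ from those in \eqref{ideal} by $O(|b_{jj}/b_{ij}|)$. This is $O(\lambda)=o(\theta)$, or $O(\lambda^{0.95})=o(\eta)$ for a counter. For a vertical gate, $b_{ij}$ and $b_{ji}$ change roles, which reverses the sign of $\psi$ as in \eqref{ideal}.

This improves (H1), and (H2) was improved in parts 1--3. The denominators in \eqref{straight} and \eqref{crossed} are nonzero by part 4 for blocks, by the present part for gates, and by (H2) for pairs with an outer index. The induction is complete.
\end{proof}

We can now prove Theorem~\ref{tm:main}. Fix $L$ as in Proposition~\ref{pr:track}. The matrix $A(G)$ is rational and computable from $m$. Multiplying it by a positive integer and adding a multiple of the identity changes neither the rotations nor the ratios of off-norms. In this way we obtain positive definite integer matrices, $A_m$ in case (i) and $\tilde A_m$ in case (ii). It suffices to study $A(G)$.

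In case (i), suppose that $\cM$ does not halt. Then $k_*=\infty$, and $B$ and all off-diagonal elements of $G$ are $O(\lambda)$. The off-norm tends to zero geometrically. A rotation changes a diagonal element by at most the modulus of its pivot, so the iterates converge to a diagonal matrix. If $\cM$ halts, then $\delta$ is a positive constant from sweep $k_*$ on, and $S(A(G))\ge\|c\|\asymp\delta$. The method does not converge.

In case (ii), the initial value of $S^2$ is $(6+o(1))\varepsilon^2$. If $\cM$ does not halt, then $S^2\ge\|c\|^2=(6+o(1))\varepsilon^2$ forever. If $\cM$ halts, the switch eventually has sign $-1$. The mid-cut of $w$ in that gate has a pivot with $c(i)^2=(2+o(1))\varepsilon^2$, so it leaves $S^2\le(4+o(1))\varepsilon^2$. The off-norm cannot increase afterwards. Since $\frac23<0.9^2<1$, assertion (ii) follows for large $L$. \qed

\section{An application to general cyclic strategies}\label{sec:appl}

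The ordering built above is special, but most large orderings contain a copy of it.

\begin{Corollary}
There is a constant $0<\varrho<1$ such that, for all large $n$, both statements of Corollary~\ref{cor:main} hold for all cyclic orderings of size $n$ except a proportion of at most $\varrho^n$.
\end{Corollary}

\begin{proof}
Let $\cO_0$ be the ordering from Corollary~\ref{cor:main}, let $n_0$ be its size, and put $N_0=n_0(n_0-1)/2$. Choose $\lfloor n/n_0\rfloor$ disjoint sets of $n_0$ indices. A uniformly random ordering of size $n$ induces independent, uniformly random orderings on these sets. The probability that none of them is a copy of $\cO_0$ is $(1-1/N_0!)^{\lfloor n/n_0\rfloor}$.

If one of them is a copy, place $A_m$ or $\tilde A_m$ on that set, and take the direct sum with an identity matrix. All pivots outside the set stay zero. The method then acts on the submatrix exactly as it does under $I_{\cO_0}$, and Theorem~\ref{tm:main} applies.
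\end{proof}

So, although every cyclic strategy is globally convergent for $n=4$ \cite{BH4}, for large $n$ almost every cyclic strategy has an undecidable convergence problem.

\end{document}
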